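# Linear Charts for Deep ReLU Networks on Low-Dimensional Manifolds: A Square-Root Law and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU networks of Chen, Jiang, Liao and Zhao approximate Hölder functions on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ with one branch for each chart of an atlas. A branch multiplies a gate by a function of $d$ linear features. The number of branches is of order $V=\mathrm{vol}(\mathcal M)/\tau^d$, where $\tau$ is the reach. We determine how far this number can be reduced in high ambient dimension. For $d\ge2$, every manifold has an atlas of $O(\sqrt V\log^6V)$ linear charts, with a constant depending only on $d$. Conversely, some tori require $V^{1/2-O(1/D)}$ branches, up to logarithmic factors, whatever the gates and however large the sub-networks. For curves the optimal exponent is $1$ rather than $1/2$. It is also $1$, for every $d$, if the linear features are chosen before the manifold.

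## 1 Introduction

Neural networks are routinely trained on data with many thousands of coordinates, using far fewer samples than worst-case theory requires. A common explanation is that the data lie on a manifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ll D$. Chen, Jiang, Liao and Zhao [4] made this precise. They approximate $(s+\alpha)$-Hölder functions on $\mathcal M$ to accuracy $\epsilon$ with $O(\epsilon^{-d/(s+\alpha)}\log(1/\epsilon))$ weights, and deduce a regression rate governed by $d$.

Their network has one branch per chart. Up to the error of an approximate multiplication, it computes
$$
\sum_{i=1}^N\chi_i(x)\,g_i(P_ix). \tag{1}
$$
Here $P_i:\mathbb R^D\to\mathbb R^d$ is a tangent projection, $g_i$ comes from a Taylor approximation sub-network, and the gate $\chi_i$ comes from a chart determination sub-network. The maps $P_i$ depend only on $\mathcal M$, and only the $g_i$ depend on the target function.

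The charts come from balls of radius comparable to the reach $\tau$, so $N$ is of order $V=\mathrm{vol}(\mathcal M)/\tau^d$. This count is the main way in which geometry enters the construction. The dependence on $\epsilon$ is compared in [4] with a lower bound, but the number of charts is not.

How many branches does (1) need? With nonlinear coordinates, $d+1$ possibly disconnected charts cover any closed manifold. With linear coordinates, a volume count suggests that order $V$ is necessary. We show that this is correct for curves and too large by a square for every $d\ge2$.

### 1.1 Summary of main results

For fixed $d$ and $D\ge\log V$, the worst-case number of branches is as follows, up to powers of $\log V$.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Construction in [4] | $V$ | $V$ |
| Optimal, with $P_i$ depending on $\mathcal M$ | $V$ | $\sqrt V$ |
| Lower bound, with $P_i$ fixed in advance | $V$ | $V$ |

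The saving comes from viewing the manifold nearly edge-on. A random projection has Jacobian about $\delta$ on a $\delta$-fraction of $\mathcal M$. The image of that part has volume about $\delta^2V$, so for $\delta=V^{-1/2}$ there is room to place it with few overlaps.

This argument breaks down when many tangent planes meet like the pages of a book. We show that the reach forces every such breakdown to come from a direction nearly shared by many tangent spaces. Squeezing that direction removes the problem at no cost.

The lower bounds exhibit finite sets $X\subset\mathcal M$ with $\sum_i|P_i(X)|<|X|$. On such a set, (1) spans a proper subspace for every choice of gates.

### 1.2 Related Work

Networks built from local linear coordinates appear in Shaham, Cloninger and Coifman [17] and in [4], which is the closest earlier work. Schmidt-Hieber [16] uses nonlinear coordinates. Jiao et al. [10] use a single linear embedding, at the price of a dimension larger than $d$. Nakada and Imaizumi [14] and Nagler and Langer [13] work with Minkowski dimension and use no atlas. Tan et al. [19] prove lower bounds on the statistical complexity of approximating classes on manifolds. We know of no earlier dimension-free bound below order $V$ for linear atlases, and no lower bound in terms of $V$ for (1) with unrestricted $\chi_i$ and $g_i$.

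Without gates, (1) is a sum of generalized ridge functions. Finite obstructions to such sums are classical; see Ismailov [9] for an account that includes Sternfeld's work. Our contribution on this side is a manifold of small volume and large reach that contains an obstruction for every choice of the $P_i$.

Several tools are borrowed. Our incidence bound uses the double counting of Kővári, Sós and Turán [11]. The alternative between non-concentration and affine rescaling is familiar from the Kakeya problem [20]. The final covering is greedy, as in [12]. Counting equations against unknowns on a nearly invariant set goes back to Tamari [18], and the random embedding in Section 5 is a restricted isometry argument [2].

### 1.3 Roadmap and Notations

Section 2 collects preliminaries and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Two auxiliary proofs are in the appendices.

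Constants $c,C>0$ depend only on $d$ and may change between occurrences. We write $|\cdot|$ for Euclidean length and for cardinality, $\|\cdot\|$ for the operator norm, and $\mathrm{vol}$ for $d$-dimensional volume. The orthogonal projection onto a subspace $T$ is $\pi_T$.

## 2 Preliminaries

Manifolds are smooth, compact, embedded and without boundary. The tangent space $T_x$ is a linear subspace. As in [4], $\mathcal H^{s,\alpha}(\mathcal M)$ is the unit ball of $C^{s,\alpha}(\mathcal M)$ with respect to a fixed finite atlas.

**Definition 1 (Linear chart).** A linear chart is a pair $(U,P)$, where $U\subset\mathcal M$ is open and $P:\mathbb R^D\to\mathbb R^d$ is a linear map that restricts to a diffeomorphism of $U$ onto an open set. The set $U$ need not be connected.

**Definition 2 (Reach).** The reach of $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

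**Lemma 1.**

(a) [6, Theorem 4.18] The reach is at least $\tau$ if and only if $\mathrm{dist}(y-x,T_x)\le|y-x|^2/(2\tau)$ for all $x,y\in\mathcal M$.

(b) [3] In that case $\|\pi_{T_x}-\pi_{T_y}\|\le|x-y|/\tau$.

(c) [1, 15] In that case $cu^d\le\mathrm{vol}(\mathcal M\cap B(x,u))\le Cu^d$ for $x\in\mathcal M$ and $u\le\tau/4$.

The next lemma is proved in Appendix A. Part (c) is a case of the Kac–Rice formula.

**Lemma 2.** Let $d\ge2$ and $0<\delta\le1$. Let $G$ be a $d\times D$ matrix with independent standard normal entries. For a $d$-dimensional subspace $T$, put $J(T)=|\det(G|_T)|$.

(a) $\Pr[J(T)\le a]\le Ca$ for $a>0$, and $\Pr[\delta\le J(T)\le2\delta]\ge c\delta$.

(b) If $\kappa=\|\pi_T-\pi_{T'}\|>0$ and $a,b\ge\delta$, then
$$\Pr[J(T)\le a,\ J(T')\le b]\le Cab\,\kappa^{-1}\log(2/\delta).$$

(c) Let $F$ be a compact subset of a translate of $T$, let $z\notin F$, and let $\mathcal E$ be a Borel set of matrices. Then
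$$\Pr[G\in\mathcal E,\ Gz\in GF]=(2\pi)^{-d/2}\int_F|z-y|^{-d}\,\mathbb E\big[J(T)\mathbf 1_{\mathcal E}\,\big|\,G(z-y)=0\big]\,dy.$$

## 3 Main Results

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ has dimension $d$, reach $\tau$ and volume at most $V\tau^d$, where $V\ge3$.

### 3.1 Upper Bound

**Theorem 1.** Suppose Assumption 1 holds and $d\ge2$. Then $\mathcal M$ is covered by at most $C\sqrt V\log^6V$ linear charts.

**Corollary 1.** Under the same assumptions, there are $N\le C\sqrt V\log^6V$ linear maps $P_i$ and ReLU networks $\chi_i$ such that every $f\in\mathcal H^{s,\alpha}(\mathcal M)$ equals a sum (1) on $\mathcal M$, with the $g_i$ in a fixed bounded subset of $C^{s,\alpha}(\mathbb R^d)$. Consequently, a ReLU network with $N$ branches attains uniform error $\epsilon\le1/2$ with depth $O(\log(1/\epsilon))$ and $O(\epsilon^{-d/(s+\alpha)}\log(1/\epsilon))$ weights. The constants in $O(\cdot)$ depend on $\mathcal M$, $s$ and $\alpha$.

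*Proof.* Take a smooth partition of unity $\rho_i$ subordinate to the charts $(U_i,P_i)$. Let $g_i=(f\rho_i)\circ(P_i|_{U_i})^{-1}$, extended by zero. Approximating and clipping a continuous separating function gives a ReLU network $\chi_i$ equal to $1$ on $\mathrm{supp}\,\rho_i$ and to $0$ on $\mathcal M\setminus U_i$. Then $\chi_i\cdot(g_i\circ P_i)=f\rho_i$ on $\mathcal M$.

The gates do not depend on $\epsilon$. Hölder functions on a cube, and products of bounded numbers, are approximated by ReLU networks of the stated depth and size [21; 4, Section 4]. ∎

The corollary reduces the number of branches and keeps the dependence on $\epsilon$. Its gates are more complicated than the balls in [4], and we claim no saving in the total number of weights.

### 3.2 Lower Bounds

Say that linear maps $P_1,\dots,P_N:\mathbb R^D\to\mathbb R^d$ *fail* on $\mathcal M$ if there is $\epsilon_0>0$ such that, for all Borel gates $\chi_i:\mathcal M\to\mathbb R$,
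$$
\sup_{f\in\mathcal H^{s,\alpha}(\mathcal M)}\ \inf_{g_i\ \text{Borel}}\ \Big\|f-\sum_{i=1}^N\chi_i\cdot(g_i\circ P_i)\Big\|_{L^2(\mathcal M)}\ge\epsilon_0 .
$$
Failure rules out universal approximation by (1), even if the gates change with the accuracy, as they do in [4]. Put $\omega=\max\{2,1+d/2\}$.

**Theorem 2.** Let $V,D\ge C$. Let $\gamma=1$ if $d=1$, and $\gamma=1/2$ if $d\ge2$. There is a manifold satisfying Assumption 1, diffeomorphic to the $d$-torus, on which every family of
$$N\le c\,V^{\gamma-C/D}/\log^\omega V$$
linear maps fails.

**Theorem 3.** Let $V,D\ge C$. Every family of $N\le c\,V^{1-C/D}/\log^\omega V$ linear maps fails on some $d$-torus satisfying Assumption 1.

The factor $V^{C/D}$ is bounded when $D\ge\log V$. Theorem 2 then matches Theorem 1 for $d\ge2$, and matches the $O(V)$ charts of [4] for $d=1$, up to logarithms.

**Remark.** Nearly edge-on charts are unavoidable. For $D\ge\log V$, our tori have volume at least $cV$ and lie in a ball of radius $C$. A chart whose orthogonal projection has Jacobian at least $\vartheta$ covers volume at most $C/\vartheta$. An atlas of such charts therefore has at least $c\vartheta V$ members.

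## 4 Proof of the Upper Bound

We prove Theorem 1 in five steps. Write $\ell=\log V$.

**Step 1. Reduction and discretization.** Scale so that $\tau=100$. By Lemma 1(c), a maximal $1$-separated subset of $\mathcal M$ has at most $CV$ points. Let $W$ be the span of these points and their tangent spaces. For $x,y\in\mathcal M$,
$$\mathrm{dist}(y-x,W)\le|y-x|/2.$$
For $|y-x|\ge4$ this follows by moving $x$ and $y$ to net points. For $|y-x|\le4$ it follows from Lemma 1(a) and (b).

Thus $\pi_W$ embeds $\mathcal M$ and does not increase volume. By Lemma 1(a), its image has reach at least $75$. Linear charts of the image pull back to linear charts of $\mathcal M$. After rescaling, we may assume
$$\text{reach}\ge100,\qquad \mathrm{vol}(\mathcal M)\le CV,\qquad D\le CV.$$
For $u\le1$, Lemma 1(c) shows that a $u$-separated subset of $\mathcal M$ has at most $CVu^{-d}$ points. At most $C(u'/u)^d$ of them lie in any ball of radius $u'\in[u,10]$.

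Put $\lambda=V^{-C_1}$ and $\eta=\lambda/(4d)$, where $C_1$ is large in terms of $d$. Let $\{x_i\}$ be a maximal $\eta$-separated subset of $\mathcal M$. Define
$$T_i=T_{x_i},\qquad F_i=x_i+\{u\in T_i:|u|\le2\eta\}.$$
Extend $\{x_i\}$ to a maximal $\eta^2$-separated set $Z\subset\mathcal M$. The open sets $W_z=\mathcal M\cap B(z,\eta^2)$, $z\in Z$, cover $\mathcal M$, and $\log|Z|\le C\ell$. Assign to each $z\in Z$ an index $i(z)$ with $|z-x_{i(z)}|\le\eta$, taking $i(x_j)=j$.

**Step 2. From few overlaps to charts.** Let $P\ne0$ be a linear map to $\mathbb R^d$ and $S$ a set of indices. Call $(P,S)$ *admissible* if $|Pu|\ge\lambda\|P\||u|$ for all $i\in S$ and $u\in T_i$. Say that it *serves* $z\in Z$ at level $K$ if
$$i(z)\in S\quad\text{and}\quad|\{j\in S:Pz\in PF_j\}|\le K.$$

**Lemma 3.** If $(P,S)$ is admissible, then $2^dK$ linear charts cover all the sets $W_z$ with $z$ served at level $K$.

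*Proof.* Normalize $\|P\|=1$. For $i\in S$ and $x,y\in\mathcal M\cap B(x_i,2\eta)$, Lemma 1 gives $\mathrm{dist}(y-x,T_i)\le\eta|y-x|$. Hence $|P(y-x)|\ge\lambda|y-x|/2$, and $P$ embeds this patch.

Partition $\mathbb R^d$ into cubes of side $2\eta^2$, and give them $2^d$ colours according to the parities of their coordinates. For a cube $q$, let $I_q$ be the set of indices $i(z)$ of served points with $Pz\in q$.

We claim that $|I_q|\le K$. Fix one served $z_0$ with $Pz_0\in q$, and let $j=i(z)\in I_q$. The point $z$ is within $\eta^2$ of $x_j+u$ for some $u\in T_j$ with $|u|\le\eta$. Therefore
$$|Pz_0-P(x_j+u)|\le(1+2\sqrt d)\eta^2\le\lambda\eta.$$
Admissibility gives $Pz_0\in PF_j$, and the claim follows because $z_0$ is served.

Order each $I_q$. For each colour and each $k\le K$, take the union of those $W_z$ for which $z$ is served, $Pz$ lies in a cube $q$ of that colour, and $i(z)$ is the $k$-th element of $I_q$. The sets belonging to one cube lie in one patch. Sets belonging to different cubes have disjoint images. So each union is a chart for $P$. ∎

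**Step 3. Squeezing shared tangent directions.** A *state* consists of an index set $I$, an invertible $D\times D$ matrix $A$, and numbers $1\le t\le|I|$ and $\Gamma\ge1$, such that:

- **(S1)** every unit ball contains at most $C_2t$ of the points $Ax_i$, $i\in I$;
- **(S2)** $\mathrm{vol}(AF_i)\le\Gamma/t$ for $i\in I$;
- **(S3)** $\sum_{i\in I}\mathrm{vol}(AF_i\cap B)\le\Gamma u^d$ for every ball $B$ of radius $u\le1$.

The constant $C_2=C_2(d)$ is fixed in the next proof. Put $m=|I|/t$. The state is *spread* if, for every unit vector $v$ and every $\rho\ge m^{-1/2}$,
$$
|\{i\in I:\mathrm{dist}(v,AT_i)\le\rho\}|\le4^{d+2}\rho|I|. \tag{2}
$$

**Lemma 4.** For every nonempty index set $\mathcal K$ there is a spread state with $I\subset\mathcal K$,
$$m,\ \|A\|,\ \|A^{-1}\|\le CV,\qquad\text{and}\qquad\frac{\sqrt{|I|t}}{\Gamma}\ge\frac{c|\mathcal K|}{\sqrt V}.$$

*Proof.* Group the points $x_i$, $i\in\mathcal K$, by their nearest point in a maximal $1$-separated subset of $\mathcal M$. There are at most $CV$ groups, of sizes $k_1\ge k_2\ge\cdots$, each at most $C\eta^{-d}$. Choose $j$ to maximize $\sqrt j\,k_j$. Summing $k_l\le\sqrt{j/l}\,k_j$ over $l$ gives $\sqrt j\,k_j\ge c|\mathcal K|/\sqrt V$.

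Let $I$ contain $t=k_j$ indices from each of the first $j$ groups, and let $A$ be the identity. The packing bounds in Step 1 give (S1)–(S3), with $C_2$ and $\Gamma$ depending only on $d$. This state has $m=j\le CV$ and satisfies the last inequality of the lemma.

Suppose a state violates (2) for some $v$ and $\rho$. Then $\rho<4^{-d-2}$. Let $I'$ be the set on the left of (2). Let $\Delta$ multiply $v$ by $\rho$ and fix $v^\perp$. Put
$$A'=2\Delta A,\qquad t'=\lceil1/\rho\rceil t,\qquad\Gamma'=2^{d+2}\Gamma.$$
The preimage under $2\Delta$ of a ball of radius $u$ has one semi-axis $u/(2\rho)$ and all others $u/2$. It is covered by $\lceil1/\rho\rceil$ balls of radius $u$. For $i\in I'$, the space $AT_i$ contains a unit vector whose image under $\Delta$ has length at most $2\rho$. So $2\Delta$ has Jacobian at most $2^{d+1}\rho$ on $AT_i$. Since $\rho\lceil1/\rho\rceil\le2$, the new data satisfy (S1)–(S3). Moreover,
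$$1\le\tfrac12\,4^{d+2}\rho^2m\le m'\le\rho m,\qquad\frac{\sqrt{|I'|t'}}{\Gamma'}\ge\frac{\sqrt{|I|t}}{\Gamma}.$$

Repeating this operation must therefore end in a spread state. The product of all the factors $\rho$ is at least $1/(CV)$. Each operation multiplies $\|A\|$ and $\|A^{-1}\|$ by at most $1/\rho$, which gives the norm bounds. ∎

**Step 4. Overlaps of a random projection.** Fix a state from Lemma 4. With $G$ as in Lemma 2, put
$$\delta=m^{-1/2},\qquad P=GA,\qquad S=\{i\in I:\delta\le J(AT_i)\le2\delta\}.$$

**Lemma 5.** For any points $z_i$ with $|z_i-x_i|\le\eta$,
$$\sum_{i,j\in I}\Pr[i,j\in S,\ Pz_i\in PF_j]\le C\Gamma\ell^4\delta|I|.$$

For the rest of this step, $z_i$, $T_i$ and $F_i$ denote their images under $A$. Choose arbitrary points $y_j\in F_j$. For large $C_1$, both $z_i$ and $y_i$ are within $1/2$ of $Ax_i$. Thus (S1) gives:

- **(P)** If a set is covered by $q$ balls of radius $1/4$, then its $1/4$-neighbourhood contains at most $Cqt$ of the $z_i$ and at most $Cqt$ of the $y_j$.

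For a pair $(i,j)$ define
$$r=|z_i-y_j|,\qquad h=\mathrm{dist}(z_i-y_j,T_j),\qquad h'=\mathrm{dist}(z_i-y_j,T_i).$$
When $h,h'>0$, also define
$$L=T_j+\mathbb R(z_i-y_j),\qquad L'=T_i+\mathbb R(z_i-y_j),\qquad\kappa=\|\pi_L-\pi_{L'}\|.$$
Small $\kappa$ means that the two affine planes nearly lie in one $(d+1)$-dimensional space. The next lemma bounds the number of such pairs.

**Lemma 6.** Let $R,H\ge1/4$ and $\theta>0$. The number $e$ of pairs with $r\le R$, $0<h\le H$, $h'>0$ and $\kappa\le\theta$ satisfies
$$e\le Ct|I|\Big(H\theta m+\sqrt{mR^dH^d}\Big).$$

*Proof.* Call these pairs edges. For an edge $(i,j)$, write $\pi_{T_j^\perp}(z_i-y_j)=h\nu_{ij}$ with $|\nu_{ij}|=1$. Since $d\ge2$, there is a unit vector $v_{ij}\in T_i$ orthogonal to $\nu_{ij}$. It is within $\theta$ of $L=T_j\oplus\mathbb R\nu_{ij}$, and hence within $\theta$ of $T_j$.

By Cauchy–Schwarz, there are at least $e^2/|I|$ triples $(i,j,k)$ for which $(i,j)$ and $(i,k)$ are edges. By (2), at most $Ce(H\theta+\delta)|I|$ of them satisfy $\mathrm{dist}(v_{ij},T_k)\le16H\theta$.

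Consider any other triple, and write $\pi=\pi_{T_k^\perp}$. Since $(i,k)$ is an edge and $v_{ij}\in T_i$, the vector $\pi v_{ij}$ is within $\theta$ of some multiple $a\nu_{ik}$. Here
$$|a|\ge16H\theta-\theta\ge12H\theta.$$
Also, $\pi v_{ij}$ is within $\theta$ of $\pi T_j$. Therefore
$$\mathrm{dist}\big(\pi(z_i-y_k),\ \pi T_j\big)\le2\theta H/|a|\le1/6.$$
So $z_i$ is within $1/4$ of
$$y_k+\{u\in T_k:|u|\le R\}+\{u\in\pi T_j:|u|\le2H\}.$$
This set depends only on $(j,k)$ and is covered by $CR^dH^d$ balls of radius $1/4$. By (P), each $(j,k)$ occurs in at most $CR^dH^dt$ such triples. We obtain
$$e^2/|I|\le Ce(H\theta+\delta)|I|+C|I|^2R^dH^dt.$$
Solve for $e$, using $|I|=mt$ and $\delta m=\sqrt m\le C\sqrt{mR^dH^d}$. ∎

*Proof of Lemma 5.* For each $i$, at most $C$ indices $j$ have $|x_i-x_j|\le4\eta$. By Lemma 2(a), these pairs contribute at most $C\delta|I|$.

For every other pair, $\mathrm{dist}(z_i,F_j)\ge\eta/(CV)$. By Lemma 2(c), its probability is at most $C\delta\int_{F_j}w_{ij}(y)\,dy$, where
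$$w_{ij}(y)=|z_i-y|^{-d}\Pr\big[J(T_i)\le2\delta,\ J(T_j)\le2\delta\ \big|\ G(z_i-y)=0\big].$$
For fixed $i$, apply (S3) on $O(\ell)$ dyadic shells. The parts of these integrals with $|z_i-y|\le1$ then sum to at most $C\Gamma\ell$. For the remaining parts, use (S2) and average over uniformly chosen $y_j\in F_j$. It suffices to prove, for every choice of the $y_j$, that
$$
\sum_{(i,j):\,r>1}w_{ij}(y_j)\le C\ell^4t|I|. \tag{3}
$$

We always have $w_{ij}\le r^{-d}$. So the pairs with $r>m$ contribute at most $|I|^2m^{-d}\le t|I|$.

Divide the other pairs according to the power of two $R$ with $R/2<r\le R$. For fixed $j$, (P) shows that at most $CR^dt$ indices $i$ have $r\le R$ and $h\le1/4$. The same holds with $i,j$ exchanged and $h'$ in place of $h$. Thus the pairs with $\min\{h,h'\}\le1/4$ contribute at most $C\ell t|I|$.

Now let $h,h'>1/4$. Conditionally on $G(z_i-y_j)=0$, the matrix $G$ is standard Gaussian on $E=(z_i-y_j)^\perp$, and
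$$J(T_j)=\frac hr\,J(L\cap E),\qquad J(T_i)=\frac{h'}r\,J(L'\cap E).$$
Parts (a) and (b) of Lemma 2 give
$$
w_{ij}\le\frac{C\delta}{r^{d-1}h},\qquad
w_{ij}\le\frac{C\ell\delta^2}{r^{d-2}hh'\kappa}\le\frac{C\ell\delta^2}{h\kappa}. \tag{4}
$$
Divide these pairs further into dyadic classes $H/2<h\le H$ and $\theta/2<\kappa\le\theta$. For each $R$ and $H$, put all pairs with $\kappa\le m^{-2}$ in one final class, with $\theta=m^{-2}$. There are $O(\ell^3)$ classes, and $H\le R\le2m$.

Apply Lemma 6 to each class. Multiply its first term by the second bound in (4), and its second term by the first bound. Since $m\delta^2=1$ and $d\ge2$, the class contributes at most
$$Ct|I|\big(\ell+(H/R)^{d/2-1}\big)\le C\ell t|I|.$$
In a final class, $H\theta m\le2$, so only the second term of Lemma 6 is needed. Summing over the classes proves (3). ∎

**Step 5. Counting the charts.** Call an index $i$ *finished* once all $W_z$ with $i(z)=i$ are covered. Apply Lemma 4 to the set $\mathcal K$ of unfinished indices, and let $(P,S)$ be as in Step 4. For $z\in Z$ with $i(z)\in I$, put
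$$\mu(z)=\mathbb E\Big[\mathbf 1_{i(z)\in S}\,|\{j\in S:Pz\in PF_j\}|\Big].$$
Apply Lemma 5 with $z_i$ maximizing $\mu$ among the points with $i(z)=i$. For at least half of the indices $i\in I$, every such point satisfies $\mu(z)\le C\Gamma\ell^4\delta$.

Since $\Pr[i(z)\in S]\ge c\delta$, Markov's inequality shows that each of these points is served at level $K=\lceil C\Gamma\ell^4\rceil$ with probability at least $c\delta$. Since $\mathbb E\|G\|^2\le dD$, this remains true, with a smaller $c$, if we also require $\|G\|^2\le CD/\delta$. Under that requirement, for $j\in S$ and unit $u\in T_j$,
$$\frac{|Pu|}{\|P\|}\ge\frac{\delta}{\|G\|^d\,\|A\|\,\|A^{-1}\|}\ge V^{-C_1}.$$
The last inequality holds for large $C_1$, because the bounds on $\delta$, $G$ and $A$ do not involve $\eta$. So $(P,S)$ is admissible.

As $\log|Z|\le C\ell$, a union bound gives $C\ell/\delta$ admissible pairs that together serve all these points. By Lemma 3, we finish at least $|I|/2$ indices with $C\Gamma\ell^5/\delta$ charts. The cost per finished index is at most
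$$\frac{C\Gamma\ell^5}{\delta|I|}=\frac{C\Gamma\ell^5}{\sqrt{|I|t}}\le\frac{C\ell^5\sqrt V}{|\mathcal K|}.$$
Repeat until every index is finished. The total number of charts is at most
$$C\ell^5\sqrt V\sum_{k=1}^{|Z|}\frac1k\le C\ell^6\sqrt V.$$
This proves Theorem 1. ∎

## 5 Proof of the Lower Bounds

### 5.1 Finite Sets with Small Projections

Let $Q\subset\mathbb R^d$ be the open ball of radius $1/10$ about the origin.

**Lemma 7.** Given finitely many vectors $b_{ij}\in\mathbb R^d$, put $Q_i=\bigcup_j(Q+b_{ij})$. There is a finite nonempty $Y\subset Q$ such that
$$\sum_i\Big|\bigcup_j(Y+b_{ij})\Big|\le2|Y|\sum_i\frac{\mathrm{vol}(Q_i)}{\mathrm{vol}(Q)}.$$

*Proof.* The $b_{ij}$ generate a free abelian group of finite rank. For a large enough box $B$ in this group, $B^+=\bigcup_{i,j}(B+b_{ij})$ has at most $2|B|$ elements. Let $Y_a=Q\cap(a+B)$ for $a\in\mathbb R^d$. Then $\int|Y_a|\,da=|B|\,\mathrm{vol}(Q)$.

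Also $\bigcup_j(Y_a+b_{ij})\subset Q_i\cap(a+B^+)$, whose cardinality has integral at most $2|B|\,\mathrm{vol}(Q_i)$. So the inequality holds after integration in $a$. Both sides vanish when $Y_a$ is empty, so it holds for some nonempty $Y_a$. ∎

**Lemma 8.** Let $\gamma_j:Q\to\mathcal M$ be finitely many smooth embeddings with disjoint images, and let $Y\subset Q$ be finite. Put $X_a=\bigcup_j\gamma_j(Y+a)$. If $\sum_i|P_i(X_a)|<|X_a|$ for all small $a$, then $P_1,\dots,P_N$ fail on $\mathcal M$.

*Proof.* For small $a_0$, the compact sets $\{\gamma_j(y+a):|a|\le a_0\}$ are pairwise disjoint. There is $\epsilon_1>0$ such that, for every sign vector $\sigma=(\sigma_{j,y})$, some smooth $f_\sigma\in\mathcal H^{s,\alpha}(\mathcal M)$ equals $\epsilon_1\sigma_{j,y}$ on these sets.

Fix any gates, and let $\tilde f_\sigma$ be any sums of the form (1). The restrictions of all such sums to $X_a$ form a space of dimension at most $\sum_i|P_i(X_a)|<|X_a|$. The mean squared distance from a uniform sign vector to a subspace equals its codimension. Hence
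$$\mathbb E_\sigma\sum_{x\in X_a}|f_\sigma(x)-\tilde f_\sigma(x)|^2\ge\epsilon_1^2.$$
Integration over $|a|\le a_0$ bounds $\mathbb E_\sigma\|f_\sigma-\tilde f_\sigma\|_{L^2(\mathcal M)}^2$ below by a positive number independent of the gates. ∎

### 5.2 Construction of the Manifolds

For $d\ge2$ we use stacks of parallel discs. For $d=1$ we use segments on rays through the origin. The next lemma, proved in Appendix B, places them on a torus.

**Lemma 9.** Let $k\ge C$ be a perfect square and $n\in\{1,\sqrt k\}$. There is a $d$-torus $\mathcal M_0\subset\mathbb R^{D'}$, with $D'\le Ck$, having the following properties.

(a) Its reach is at least $c$, its volume is at most $Ck$, and it lies in $B(0,C)$.

(b) Every point has a neighbourhood in $\mathcal M_0$ contained in a coordinate subspace of dimension at most $C$.

(c) It contains $k$ disjoint pieces, indexed by $j=1,\dots,k$ and parametrized by $u\in Q$. For $d\ge2$ they are $p_j+\iota_{j\bmod n}u$, where the $\iota_l$ are inclusions of $\mathbb R^d$ onto disjoint coordinate blocks. For $d=1$ they are $e^up_j$, where the $p_j$ are orthonormal.

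Put $D_0=\min\{D,\lceil\log V\rceil\}$ and regard $\mathbb R^{D_0}$ as a subspace of $\mathbb R^D$. Let $k\le V$, and let $\Phi$ be a $D_0\times D'$ matrix with independent $N(0,1/D_0)$ entries. Let $q$ be twice the dimension bound in (b). We may assume $D_0\ge2q$.

For $\Lambda\ge C$, the singular values of any fixed $q$ columns of $\Phi$ lie in $[\Lambda^{-1},\Lambda]$, except with probability $(C/\Lambda)^{D_0/2}$. This follows from the standard Gaussian tail bounds for the largest and smallest singular values [5, Theorem II.13; 7, Proposition A.3]. Take $\Lambda=CV^{2q/D_0}$. By a union bound, with probability at least $0.9$,
$$
\Lambda^{-1}|x|\le|\Phi x|\le\Lambda|x|\quad\text{for all $x$ with at most $q$ nonzero coordinates.} \tag{5}
$$

On this event, $\Phi$ embeds $\mathcal M_0$ as a torus $\mathcal M\subset B(0,C\Lambda)$ of volume at most $C\Lambda^dk$. For $x,y\in\mathcal M_0$, (5) applies on $T_x+\mathbb R(y-x)$, so
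$$\mathrm{dist}(\Phi(y-x),\Phi T_x)\le C\Lambda|y-x|^2\le C\Lambda^3|\Phi(y-x)|^2.$$
By Lemma 1(a), $\mathcal M$ has reach at least $c\Lambda^{-3}$. Assumption 1 therefore holds for a suitable perfect square
$$
k\asymp V\Lambda^{-4d},\qquad\text{where }\Lambda\le CV^{C/D}. \tag{6}
$$
For $V,D\ge C$, this $k$ is large enough for Lemma 9, and $\Lambda\le V$.

Let $\gamma_j$ be the images of the pieces under $\Phi$. Every linear map $\mathbb R^{D_0}\to\mathbb R^d$ factors through one with orthonormal rows, so we consider only such maps. They have $V^{-C}$-nets with at most $\exp(C\log^2V)$ elements. We will use the bound
$$
\Pr\Big[\sum_l\xi_l>2\sum_l\mathbb E\xi_l+u\Big]\le e^{-u} \tag{7}
$$
for independent $\xi_l\in[0,1]$, which follows from $e^\xi\le1+2\xi$.

### 5.3 Dimension at Least Two

Put $Z_l=\Phi\iota_l$ and $m=k/n$. The $l$-th stack consists of the $m$ pieces $\gamma_j(u)=\Phi p_j+Z_lu$ with $j\equiv l\pmod n$. Define
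$$\phi_l(P)=\big(|\det PZ_l|+1/m\big)^{-1}\in(0,m].$$
For fixed $P$, these variables are independent. Lemma 2(a) gives $\Pr[|\det PZ_l|\le u]\le CD_0^{d/2}u$. Integrating this tail gives $\mathbb E\phi_l(P)\le C\log^\omega V$.

We first find a realization of $\Phi$ satisfying (5), and a stack $l$, such that
$$
\sum_{i=1}^N\phi_l(P_i)\le CN\log^\omega V. \tag{8}
$$

For Theorem 3, the $P_i$ are given in advance. Take $n=1$, so that $m=k$. Then (8) follows from Markov's inequality.

For Theorem 2, take $n=m=\sqrt k$. Apply (7) to $\xi_l=\phi_l(P)/m$ for every $P$ in a $V^{-C}$-net. On the event (5), we have $\|Z_l\|\le V$. Moving $P$ to a nearest net point then changes each determinant by at most $1/(2m)$, and each $\phi_l$ by a factor at most $2$. Thus some realization satisfies (5) and
$$\frac1n\sum_l\phi_l(P)\le C\log^\omega V\qquad\text{for every }P.$$
On this one manifold, every family $P_1,\dots,P_N$ satisfies (8) for some $l$.

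In both cases, suppose now that $N\le cm\Lambda^{-d}/\log^\omega V$. By (8), each $\phi_l(P_i)$ is at most $m/2$. So $P_iZ_l$ is invertible and $|\det P_iZ_l|^{-1}\le2\phi_l(P_i)$. For the pieces in stack $l$, put $b_{ij}=(P_iZ_l)^{-1}P_i\Phi p_j$. Then
$$P_i\gamma_j(u)=P_iZ_l(u+b_{ij}).$$
Since $P_i\mathcal M\subset B(0,C\Lambda)$, we have $\mathrm{vol}(Q_i)\le C\Lambda^d\phi_l(P_i)$. Take $Y$ from Lemma 7 and form $X_a$ from this stack. For all small $a$,
$$\sum_i|P_i(X_a)|\le C\Lambda^dN(\log^\omega V)\,|Y|<m|Y|=|X_a|,$$
provided $c$ is small. By Lemma 8, the maps fail. Substituting $m=\sqrt k$ or $m=k$ and using (6) proves Theorems 2 and 3 for $d\ge2$.

### 5.4 Curves

Here $\gamma_j(u)=e^uZ_j$, where the $Z_j=\Phi p_j$ are independent Gaussian vectors. For a fixed unit linear form $P$, the expected number of $j$ with $|PZ_j|\le2V^{-2}$ is at most $1$. On the event (5), $|Z_j|\le V$. Applying (7) on a $V^{-3}$-net, we obtain a realization satisfying (5) and
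$$|\{j:|PZ_j|\le V^{-2}\}|\le C\log^2V\qquad\text{for every unit }P.$$

Let $N\le ck/\log^2V$. Discard every $j$ for which $|P_iZ_j|\le V^{-2}$ for some $i$. At least $k/2$ pieces remain. On them,
$$P_i\gamma_j(u)=\pm e^{u+b_{ij}},\qquad b_{ij}=\log|P_iZ_j|\in[-2\log V,\ \log V].$$
Thus $\mathrm{vol}(Q_i)\le C\log V$. Lemma 7, with a factor $2$ for the signs, gives
$$\sum_i|P_i(X_a)|\le CN(\log V)\,|Y|<\tfrac k2|Y|\le|X_a|.$$
Lemma 8 and (6) prove Theorem 2 for $d=1$, which implies Theorem 3 in this case. ∎

## 6 Conclusion

In high ambient dimension, the number of charts in the architecture of [4] can be reduced from $V$ to $\sqrt V$ when $d\ge2$, and no further, up to logarithmic factors. The saving requires projections that depend on the manifold and view it nearly edge-on. For curves no power saving is possible.

The lower bounds concern the form (1), with projections independent of the target and the accuracy, and gates independent of the target. They are not lower bounds for arbitrary ReLU networks. We have not determined the exact logarithmic factors or the exact exponent for each fixed $D$.

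## Appendix A. Proof of Lemma 2

**(a)** By Gram–Schmidt (see [8]), $J(T)$ has the law of $|g|X$. Here $g$ is standard normal, and $X$ is an independent product of independent chi variables with $2,\dots,d$ degrees of freedom. The upper bound follows from $\mathbb EX^{-1}<\infty$. The lower bound follows by restricting to $1\le X\le2$.

**(b)** Choose orthonormal bases $(e_k)$ of $T$ and $(f_k)$ of $T'$ consisting of principal vectors. Order them so that the angle between $e_1$ and $f_1$ has sine $\kappa$. Both $e_1$ and $f_1$ are orthogonal to all $e_k,f_k$ with $k\ge2$.

Condition on $Ge_k$ and $Gf_k$ for $k\ge2$. Let $X$ and $X'$ be the $(d-1)$-volumes spanned by these two families. Each has the law of $X$ in (a). The vector $Ge_1$ is standard normal, and $Gf_1=\sqrt{1-\kappa^2}\,Ge_1+\kappa g'$ with $g'$ an independent standard normal vector. So the conditional probability is at most
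$$\min\{1,a/X\}\,\min\{1,b/(\kappa X')\}.$$
A chi variable with two degrees of freedom is at most $u$ with probability at most $u^2/2$. Those with more degrees of freedom have finite inverse second moments. Hence $\Pr[X\le u]\le Cu^2$, and
$$\mathbb E\min\{1,a/X\}^2\le Ca^2\log(2+1/a).$$
Cauchy–Schwarz gives (b).

**(c)** If $z$ lies in the translate of $T$ containing $F$, both sides vanish. Otherwise write $z=y_0+h\nu$, where $y_0$ lies in that translate, $h>0$, and $\nu\perp T$ is a unit vector.

Condition on $G|_{\nu^\perp}$. The event $Gz\in GF$ says that $G\nu=G(y-y_0)/h$ for some $y\in F$. Change variables from $G\nu$ to $y$, with Jacobian $J(T)h^{-d}$. The integrand is $J(T)\mathbf 1_{\mathcal E}$ times the conditional density of $G(z-y)$ at $0$. Averaging over $G|_{\nu^\perp}$ and using Bayes' formula proves (c), since the unconditional density at $0$ is $(2\pi)^{-d/2}|z-y|^{-d}$. ∎

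## Appendix B. Proof of Lemma 9

Let $\Sigma=(\mathbb R/k\mathbb Z)\times(\mathbb R/\mathbb Z)^{d-1}$, with coordinates $(w_1,w')$ and marked points $o_j=(j,0)$. Let $\varsigma$ be the standard embedding of $(\mathbb R/\mathbb Z)^{d-1}$ in $\mathbb R^{2d-2}$. Fix a smooth $\theta\ge0$ that is supported in $(-1,1)$ and positive on $[-1/2,1/2]$.

Let $\Theta(w)$ be the unit vector proportional to the vector whose $j$-th block is
$$\theta(w_1-j)\,\big(1,\ w_1-j,\ \varsigma(w')\big),$$
where $w_1-j$ is read in $(-k/2,k/2]$. The ratios of the coordinates in any nonzero block recover $w$ smoothly. Thus $\Theta$ is an embedding.

Fix a smooth nondecreasing function $\beta$ on $[0,\infty)$ that vanishes exactly on $[0,0.1]$ and equals $1$ on $[0.15,\infty)$. Define $\zeta:\Sigma\to\Sigma$ by $\zeta(o_j+u)=o_j+\beta(|u|)u$ for $|u|\le0.2$, and as the identity elsewhere. It collapses each $o_j+\overline Q$ to $o_j$. It maps the complement of these balls diffeomorphically onto the complement of the marked points.

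Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[0,0.2]$ and to $0$ on $[0.3,\infty)$. For $|u|\le0.3$ put
$$\Psi(o_j+u)=\begin{cases}\psi(|u|)\,\iota_{j\bmod n}u\in\mathbb R^{dn},&d\ge2,\\ \psi(|u|)\,u\in\mathbb R,&d=1,\end{cases}$$
and put $\Psi=0$ elsewhere. Define
$$F=(\Theta\circ\zeta,\ \Psi)\quad(d\ge2),\qquad F=e^{\Psi}\,\Theta\circ\zeta\quad(d=1).$$

In both cases $F$ determines $\Theta\circ\zeta$ and $\Psi$ smoothly. The first map is an immersion outside the collapsed balls, and it identifies only points of the same ball. The second embeds a neighbourhood of each ball. So $F$ is an embedding, and we take $\mathcal M_0=F(\Sigma)$.

Property (b) holds because only boundedly many blocks are nonzero near any point. Restricting $F$ to the balls $o_j+Q$ gives (c). For $d=1$, the vectors $p_j=\Theta(o_j)$ lie in different blocks and are orthonormal.

For (a), consider the restrictions of $F$ to the compact slabs $|w_1-j|\le3$. Up to translation of the domain and relabelling of coordinates, they are all the same embedding, independent of $j$ and of large $k$. This gives the bounds on volume and radius. It also gives the inequality in Lemma 1(a), with a uniform constant, for two points in a common slab.

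If two points lie in no common slab, their images under $\Theta\circ\zeta$ are orthogonal. Their images $x,y$ under $F$ then satisfy $|y-x|\ge1$, so $\mathrm{dist}(y-x,T_x)\le|y-x|^2$. By Lemma 1(a), the reach is at least $c$. ∎
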